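# The price of locality in distributed $H_\infty$ consensus estimation over randomly switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gains of a distributed observer over a Markovian network can be scheduled on the whole communication graph, or on each node's own neighbourhood. This paper determines how much the second choice can cost in the optimal $H_\infty$ level of disagreement. We consider observers of the same order as the plant, with one sensing node and $N$ other nodes which exchange estimates over equally noisy links. Every graph is rooted at the sensing node, and the plant has an unstable mode which is fast relative to the switching. The worst-case ratio of the two optimal levels is of order $N\sqrt\Delta$ for two-way networks of degree at most $\Delta$. For directed networks it is $N!$, up to a polynomial factor. Scalar plants attain both orders, and the ratio can be exponential in $N$ for every plant in the class. For directed networks, the optimal local level is also NP-hard to approximate within a factor $2^{N^{1-\epsilon}}$.

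*Keywords:* Distributed robust estimation, Markov jump systems, local mode dependent gains, performance limitations.

## 1 Introduction

A node of a sensor network normally knows which of its incoming links are working, but not which links are working elsewhere. This conflicts with the usual theory of Markov jump systems, where every gain may depend on the complete state of the Markov chain. Xiong, Ugrinovskii and Petersen [3] addressed the conflict in decentralized control. Ugrinovskii [1] did so for distributed estimation under the $H_\infty$ consensus criterion of [2]. In [1], gains which use the global state are found from linear matrix inequalities (LMIs), and gains which use only the local state are found from LMIs with rank constraints.

These conditions are only sufficient. When they give a poor local design, one cannot tell whether the method or the missing information is responsible. The same is true of the numerical comparison of information patterns in [4], which concerns upper bounds on the cost. Ratios of optimal costs under limited and full model information have been studied in linear quadratic control [5,6]. The closest result is the upper bound of Farokhi and Johansson [6] for fully actuated plants whose parameters are independent in time and between subsystems. Limits on noise propagation in consensus networks are known for fixed graphs [7,8], and given protocols have been analysed under Markovian switching [9]. To our knowledge, the optimal local and global levels in the problem of [1] have not been compared.

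The objective of this paper is to make this comparison. Borrowing a term from failover routing [10], we call the ratio of the two levels the *price of locality*. We keep the observer structure of [1] and consider one sensing node, $N$ nodes without sensors, and exchange of complete estimates over equally noisy links. Every graph is rooted at the sensing node, and the plant has an eigenvalue whose real part exceeds half of the largest exit rate of the chain. Both design problems are then solvable, so they differ only in performance.

Our main contribution is the worst-case price in this class. It is of order $N\sqrt\Delta$ for two-way networks of degree at most $\Delta$, and it is $N!$, up to a polynomial factor, for directed networks. The upper bounds hold for all plants in the class and are achieved by weighting all neighbours equally. The matching lower bounds use scalar plants. They cover gains of any size and sign, which may depend on the names of the neighbours. For each plant in the class, of dimension $n$ and with arbitrary matrix gains, the price can be at least $\sqrt{(N-1)/n}$ on two-way trees, and exponential in $N$ on directed networks of bounded in-degree.

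Our second contribution concerns the rank constraints of [1]. For a scalar plant and directed graphs of in-degree at most three, we show that it is NP-hard to approximate the optimal local level within a factor $2^{N^{1-\epsilon}}$. Hence, unless P = NP, any polynomial-time substitute for those constraints must be very conservative on some networks.

Several of the tools are classical. The lower bounds evaluate a transfer function at an unstable pole, as in the interpolation approach to $H_\infty$ control [11]. Hitting times were related to noisy consensus in [8]. Our two-way construction is a variant of the lollipop graph of [12]; see [13] for the use of local information to speed up random walks. The hardness proof follows Littman's idea [14] of making one memoryless policy serve all clauses of a formula. Hardness of general structured feedback problems was shown in [15].

Section 2 formulates the problem, and Section 3 relates it to an auxiliary deterministic one. Section 4 contains the bounds on the price of locality, and Section 5 the hardness result. Section 6 solves an example exactly.

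**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ the norm of $L_2[0,\infty)$. A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $1_{\{\cdot\}}$ is an indicator.

## 2 Problem formulation

### 2.1 Markovian networks with one sensing node

Let $\eta(t)$ be a Markov chain on $\{1,\dots,M\}$ with rate matrix $\Lambda=[\lambda_{kl}]$. In state $k$, the nodes $0,1,\dots,N$ communicate over a directed graph $\mathbf G^k$ without self-loops. The neighbourhood $\mathbf V_i^k$ is the set of nodes which transmit to $i$, and we say that $i$ *listens to* them. A graph is *rooted* if every node can be reached from node 0. It is *two-way* if every link is accompanied by its reverse, in which case we also treat it as an undirected graph.

The plant and the only measurement, taken at node 0, are
$$
\dot x=Ax+B_2\xi,\quad x(0)=x_0\in\mathbf R^n,\qquad y=Cx+D\xi+\bar D\xi_0 .
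$$
From each neighbour $j$, node $i$ receives $\hat x_j+gw_{ij}$, where $g>0$ is given. The observers are
$$
\dot{\hat x}_i=A\hat x_i+1_{\{i=0\}}L^{\eta}(y-C\hat x_0)+\sum_{j\in\mathbf V_i^\eta}K_{ij}^\eta(\hat x_j+gw_{ij}-\hat x_i),\qquad \hat x_i(0)=0. \tag{1}
$$
Here $\xi,\xi_0\in L_2[0,\infty)$, and the $w_{ij}$ are adapted and mean-square $L_2$-integrable. This is the observer of [1] with $H_{ij}=I$, $G_{ij}=gI$ and no measurements at nodes $1,\dots,N$.

Since the sensor does not switch, the local state of a node is its neighbourhood. The gains are called *local* if each node $i$ uses the same gains in any two states $k,l$ with $\mathbf V_i^k=\mathbf V_i^l$. Unrestricted gains are called *global*.

The following assumption is in force throughout the paper.

**Assumption 1.**

(a) The pair $(C,A)$ is detectable.

(b) Every $\mathbf G^k$ is rooted.

(c) $A$ has an eigenvalue $a$ with $2\operatorname{Re}a>\max_k|\lambda_{kk}|$.

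Part (c) makes the matrices $A+\frac12\lambda_{kk}I$ of [1, Section 5] unstable. We fix a unit vector $v\in\mathbf C^n$ with $Av=av$. A plant is *scalar* if $n=1$, so that $A=a>0$.

### 2.2 Optimal $H_\infty$ consensus levels

The errors $e_i=x-\hat x_i$ satisfy
$$
\dot e_i=Ae_i+B_2\xi-1_{\{i=0\}}L^\eta(Ce_0+D\xi+\bar D\xi_0)-\sum_{j\in\mathbf V_i^\eta}K_{ij}^\eta(e_i-e_j+gw_{ij}). \tag{2}
$$
Let $\nabla e$ and $w$ stack the vectors $e_i-e_j$ and $w_{ij}$ over all links of the current graph. The disagreement function of [1] is $\|\nabla e\|^2/(N+1)$.

**Definition 1.** A set of gains *achieves the level* $\gamma$ if the following conditions hold.

(i) Without disturbances, (2) is exponentially mean-square stable for arbitrary initial errors.

(ii) There is $P>0$ such that, for all $\eta(0)$, $x_0$ and disturbances,
$$
\mathsf E\int_0^\infty\|\nabla e\|^2dt\le\gamma^2\Big[(N+1)\big(x_0'Px_0+\|\xi\|_2^2\big)+\|\xi_0\|_2^2+\mathsf E\|w\|_2^2\Big].
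$$

The infima of the levels achieved by local and by global gains are $\gamma_{\rm loc}$ and $\gamma_{\rm glob}$. The *price of locality* is $\mathcal P=\gamma_{\rm loc}/\gamma_{\rm glob}$.

Condition (ii) is the performance criterion of [1], and (i) is the internal stability property established there. Under (i) and the admissible disturbances, $\mathsf E\|e\|_2^2$ and $\mathsf E\|\dot e\|_2^2$ are finite, so $e(t)\to0$ almost surely. Thus the convergence requirements of [1, Definition 2] also hold.

## 3 An auxiliary deterministic consensus problem

### 3.1 A test in a frozen state

Write (2), with $\eta\equiv k$, $\xi=0$ and $\xi_0=0$, as $\dot e=\mathcal A^ke+\mathcal B^kw$.

**Lemma 1.** *Suppose the gains achieve $\gamma$, and let $\operatorname{Re}s\ge\operatorname{Re}a$. Then $s$ is not an eigenvalue of any $\mathcal A^k$, and every complex solution of $se=\mathcal A^ke+\mathcal B^kw$ satisfies*
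$$
\|\nabla e\|\le\gamma\|w\|. \tag{3}
$$

*Proof.* Let $\eta(0)=k$ and $\nu=|\lambda_{kk}|$. The first jump time $\tau$ exceeds $t$ with probability $\exp(-\nu t)$. Hence (i) implies that $\mathcal A^k-\frac\nu2I$ is Hurwitz.

Take $x_0=0$, $\xi=0$, $\xi_0=0$ and $w(t)=\exp(\nu t/2)u(t)1_{\{t<\tau\}}$, where $u\in L_2[0,\infty)$. Then $\mathsf E\|w\|_2^2=\|u\|_2^2$. Before time $\tau$ we have $e(t)=\exp(\nu t/2)\tilde e(t)$, where
$$
\dot{\tilde e}=(\mathcal A^k-\tfrac\nu2I)\tilde e+\mathcal B^ku,\qquad\tilde e(0)=0 .
$$
Restricting the left side of (ii) to $t<\tau$ gives $\|\nabla\tilde e\|_2\le\gamma\|u\|_2$. Therefore $\|\nabla(sI-\mathcal A^k)^{-1}\mathcal B^k\|\le\gamma$ for $\operatorname{Re}s\ge\nu/2$, and Assumption 1(c) completes the proof. $\Box$

We call a solution with $s=a$ a *test pair*. Omitting the index $k$, its equations are
$$
(aI-A)e_i+1_{\{i=0\}}LCe_0+\sum_{j\in\mathbf V_i}K_{ij}(e_i-e_j+gw_{ij})=0,\qquad 0\le i\le N. \tag{4}
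$$
For a scalar plant, the equations of the nodes without sensors reduce to
$$
\sum_{j\in\mathbf V_i}K_{ij}(e_i-e_j+gw_{ij})=0,\qquad 1\le i\le N. \tag{5}
$$

**Remark 1.** Every $w$ belongs to exactly one test pair, and the map $w\mapsto e$ depends continuously on the gains. After a sufficiently small perturbation within the class of local gains, all test pairs still satisfy (3) with $\gamma+\epsilon$ in place of $\gamma$. In a lower bound which uses only test pairs, we may therefore assume that finitely many given nonzero polynomials in the gains do not vanish.

In some states, stability determines the signs of the gains.

**Lemma 2.** *Let the plant be scalar and let the gains achieve some level. Consider a state in which node 0 has no incoming links. Suppose that $j\in\mathbf V_i$, that no directed path leads from $i$ to $j$, and that every $l\in\mathbf V_i\setminus\{j\}$ listens only to $i$. Then*
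$$
K_{ij}\prod_{l\in\mathbf V_i\setminus\{j\}}K_{li}>0 .
$$

*Proof.* The set $\{i\}\cup(\mathbf V_i\setminus\{j\})$ is a strongly connected component. It therefore corresponds to a diagonal block in a block triangular form of $aI-\mathcal A^k$. By Lemma 1, the eigenvalues of this real block have positive real parts, so its determinant is positive. Adding its other columns to column $i$ shows that the determinant is the stated product. $\Box$

### 3.2 Observers built from scalar weights

For a rooted graph $\mathbf G$ and real weights $c_{ij}$, $i\ge1$, $j\in\mathbf V_i$, consider the system
$$
\dot\delta_i=-\sum_{j\in\mathbf V_i}c_{ij}(\delta_i-\delta_j+w_{ij}),\quad 1\le i\le N,\qquad\delta_0=0. \tag{6}
$$
Let $h(\mathbf G,c)$ be its $H_\infty$ norm from $w$ to $\nabla\delta$, with $h=\infty$ if (6) is not asymptotically stable. Let $h_{\rm loc}$ and $h_{\rm glob}$ be the infima of $\max_kh(\mathbf G^k,c^k)$ over local and global weights. These two numbers depend only on the graphs.

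**Theorem 1.** *For every plant and rate matrix satisfying Assumption 1,*
$$
g\le\gamma_{\rm glob}\le g\,h_{\rm glob},\qquad\gamma_{\rm glob}\le\gamma_{\rm loc}\le g\,h_{\rm loc}.
$$
*If the plant is scalar and node 0 never has incoming links, then $\gamma_{\rm glob}=g\,h_{\rm glob}$ and $\gamma_{\rm loc}=g\,h_{\rm loc}$.*

The proof is in the Appendix. The next lemma collects the estimates of $h$ which we need.

**Lemma 3.**

*(a) Let $c_{ij}\ge0$ and $\sum_jc_{ij}=1$. Suppose the random walk which moves from $i$ to $j$ with probability $c_{ij}$ reaches node 0 from every node in at most $T$ steps on average. If $\mathbf G$ has $\ell$ links, then $h(\mathbf G,c)\le2T\sqrt\ell$.*

*(b) Let $\mathbf G$ be two-way with degrees $d_i\le\Delta$, and let $c_{ij}=1/d_i$. Let $\mathcal L$ be its Laplacian without row and column 0, let $\mathcal D=\operatorname{diag}[d_1,\dots,d_N]$, and let $\mu$ be the least eigenvalue of $\mathcal D^{-1}\mathcal L$. Then $h(\mathbf G,c)=\sqrt{2/\mu}\le N\sqrt{2\Delta}$, and the norm is attained at $s=0$.*

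*(c) The complete two-way graph on $d\ge2$ nodes has weights with $h\le2$.*

*(d) Let $U_1,\dots,U_r$ partition $\{1,\dots,N\}$, and let $o_t\in\{0\}\cup U_1\cup\dots\cup U_{t-1}$. Suppose every link belongs to one of the subgraphs $\mathbf G_t$ induced by $U_t\cup\{o_t\}$. Let $c_t$ be stabilizing weights for $\mathbf G_t$ with root $o_t$. Use the weights $\rho^tc_t$ on $\mathbf G_t$, and zero weights on the links from $U_t$ to $o_t$. Then $h\to\max_th(\mathbf G_t,c_t)$ as $\rho\to\infty$.*

*Proof.* (a) The matrix $\mathsf C=[c_{ij}]_{i,j\ge1}$ has spectral radius less than 1, and $\sum_{t\ge0}\mathsf C^t\mathbf 1\le T\mathbf 1$ entrywise. In the frequency domain, $((1+s)I-\mathsf C)\delta=-b$ with $|b_i|\le\|w\|$. For $\operatorname{Re}s\ge0$ we have $|1+s|\ge1$, so the Neumann series gives $|\delta_i|\le T\|w\|$.

(b) Here $(s\mathcal D+\mathcal L)\delta=-Bw$ with $BB'=\mathcal D$, and $\|\nabla\delta\|^2=2\delta^*\mathcal L\delta$. The squared gain at $s$ is the maximum of $2\mu_l/|s+\mu_l|^2$ over the eigenvalues $\mu_l$ of $\mathcal D^{-1/2}\mathcal L\mathcal D^{-1/2}$. This gives the equality. The Cauchy–Schwarz inequality along a path to node 0 gives $|\delta_i|^2\le N\delta^*\mathcal L\delta$. Hence $1/\mu\le N^2\Delta$.

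(c) Give weight $\sqrt d$ to the links from the root and weight 1 to the links among the other nodes. The state matrix is $-(\sqrt d+d-1)I+\mathbf{11}'$. The input matrix satisfies $BB'=(2d-2)I$, and $\|\nabla\delta\|^2=2\delta^*(dI-\mathbf{11}')\delta$. Decomposing along $\mathbf 1$ and its orthogonal complement gives
$$
h^2\le2(2d-2)\max\Big\{\frac1d,\ \frac d{(\sqrt d+d-1)^2}\Big\}\le4 .
$$

(d) The system is block triangular, hence stable. Let $\delta^{(t)}=(\delta_i-\delta_{o_t})_{i\in U_t}$, and let $-\mathcal L_t$, $-B_t$ be the state and input matrices of (6) for $(\mathbf G_t,c_t)$. Then
$$
(sI+\rho^t\mathcal L_t)\delta^{(t)}=-\rho^tB_tw^{(t)}-s\delta_{o_t}\mathbf 1 .
$$
We claim that the $H_\infty$ norms from $w$ to $\delta^{(t)}$ and to $s\delta^{(t)}$ are $O(1)$ and $O(\rho^t)$. Suppose this holds for smaller indices. Since $\delta_{o_t}$ is a sum of components of earlier vectors $\delta^{(t')}$, the norm from $w$ to $s\delta_{o_t}$ is $O(\rho^{t-1})$. The last term thus contributes $O(1/\rho)$ to $\delta^{(t)}$, and the claim follows. Without these contributions, the transfer matrix is block diagonal, and its blocks are time-scaled copies of those for $(\mathbf G_t,c_t)$. $\Box$

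A single two-way edge has $h=\sqrt2$ by (b). By (d), $h_{\rm glob}\le\sqrt2$ whenever all the graphs are two-way trees.

## 4 The main results

### 4.1 Two-way networks

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If all graphs are two-way with degrees at most $\Delta$, then $\gamma_{\rm loc}\le gN\sqrt{2\Delta}$.*

*(b) For $N\ge8$ and $2\le\Delta\le N$ there is a family of such graphs on which, for every scalar plant,*
$$
\gamma_{\rm glob}\le2g,\qquad\gamma_{\rm loc}\ge gN\sqrt\Delta/14 .
$$

*Consequently, for these $N$ and $\Delta$, the supremum of $\mathcal P$ lies between $N\sqrt\Delta/28$ and $N\sqrt{2\Delta}$.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 3(b), because the weights $1/d_i$ are local. The final statement follows from (a), (b) and $\gamma_{\rm glob}\ge g$. We prove (b) in four steps.

*Step 1: the graphs.* Let $d=\min\{\Delta,\lfloor N/4\rfloor\}$ and $q=\lfloor N/(4d)\rfloor$. Then $d\ge\max\{2,\Delta/8\}$ and $q\ge N/(8d)$.

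Take a path $0,u_1,\dots,u_m$ and cliques $Q_1,\dots,Q_q$ of size $d$. Join $u_m$ to $Q_1$, and each $Q_l$ to $Q_{l+1}$, by one edge, using distinct endpoints within each clique. Attach a new leaf to every remaining clique vertex. Each clique vertex now has degree $d$ and exactly one neighbour outside its clique. The cliques and leaves contain at most $2dq\le N/2$ vertices. Choose $m\ge N/2$ so that there are $N$ vertices besides 0.

We call these vertices *positions*. The family consists of the graphs obtained by placing the nodes $1,\dots,N$ at the positions in all possible ways. Each graph is assembled from single edges and cliques as in Lemma 3(d). By Lemma 3(c) and Theorem 1, $\gamma_{\rm glob}\le2g$.

*Step 2: a balanced flow.* Let local gains achieve $\gamma$. For a given placement, write $K_{ij}$ for the gain which the node at position $i$ applies to the node at position $j$.

For a clique $Q$, let $\mathcal L_Q$ be the matrix of the map $e\mapsto\big(\sum_{j\in Q\setminus\{i\}}K_{ij}(e_i-e_j)\big)_{i\in Q}$. Its rows sum to zero, so the vector $\tau$ of its diagonal cofactors satisfies $\tau'\mathcal L_Q=0$. These cofactors are nonzero polynomials in the gains, since they are positive when all gains equal 1. By Remark 1, we may assume that all gains and all these cofactors are nonzero in every placement.

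Contracting the cliques leaves a tree. Hence there are unique nonzero numbers $f_i$, one for each position, such that:

- $f_{u_1}=1$;
- $f$ is proportional to $\tau$ on each clique;
- $f_iK_{ij}=f_jK_{ji}$ for each edge between positions which is not inside a clique.

Put $\phi_{ij}=f_iK_{ij}$.

*Step 3: averaging over placements.* Let $\mathbb E$ denote the average over all placements. We claim that $\mathbb E\log|\phi_{ij}|$ is the same for all ordered pairs of adjacent positions.

First, let $j,l$ be positions adjacent to $i$. Exchanging the nodes at $j$ and $l$ preserves the neighbourhood of the node at $i$. By locality, it inverts the ratio $\phi_{ij}/\phi_{il}=K_{ij}/K_{il}$. Thus $\mathbb E\log|\phi_{ij}|=\mathbb E\log|\phi_{il}|$.

Second, $\phi_{ij}=\phi_{ji}$ on edges which are not inside a clique.

Third, let $i,i'$ lie in one clique and have outside neighbours $j,j'$. Exchange the nodes at $i,i'$, and also those at $j,j'$. Every node of this clique keeps its neighbourhood, and hence its gains and its cofactor. So the exchange inverts
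$$
\frac{\phi_{ij}}{\phi_{i'j'}}=\frac{\tau_iK_{ij}}{\tau_{i'}K_{i'j'}},
$$
and $\mathbb E\log|\phi_{ij}|=\mathbb E\log|\phi_{i'j'}|$.

These three relations connect all ordered pairs, which proves the claim. By Jensen's inequality, any two such pairs satisfy
$$
\mathbb E\big[(\phi_{ij}/\phi_{i'j'})^2\big]\ge1. \tag{7}
$$

*Step 4: a test pair.* Put $b_t=\phi_{u_tu_{t+1}}$ for $1\le t<m$, and $R=\sum_tb_t^{-2}$. Define
$$
\chi_{u_1}=0,\qquad\chi_{u_{t+1}}=\chi_{u_t}+b_t^{-2}/R,
$$
so that $\chi_{u_m}=1$, and let $\chi=1$ on the cliques and leaves. Take the test pair with $w_{ij}=-\chi_i\phi_{ij}$ for $i\ne0$, and with no noise on the link entering node 0.

Multiply (5) by $\chi_if_i$ and sum over $i$. The terms $\phi_{ij}(e_i-e_j)$ inside a clique cancel because $\tau'\mathcal L_Q=0$. Any other edge between positions contributes $(\chi_i-\chi_j)\phi_{ij}(e_i-e_j)$. The link from node 0 contributes nothing, since $\chi_{u_1}=0$. Therefore
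$$
g\|w\|^2=\sum_{t=1}^{m-1}\frac{e_{u_{t+1}}-e_{u_t}}{Rb_t}\le\frac{\|\nabla e\|}{\sqrt R}\le\frac{\gamma\|w\|}{\sqrt R}.
$$
It follows that, in every placement,
$$
\frac{\gamma^2}{g^2}\ge R\|w\|^2\ge\sum_{t=1}^{m-1}\ \sum_{i\in Q_1\cup\dots\cup Q_q}\ \sum_{j\in\mathbf V_i}\Big(\frac{\phi_{ij}}{b_t}\Big)^2 .
$$
Averaging and using (7), we obtain
$$
\frac{\gamma^2}{g^2}\ge(m-1)qd^2\ge\frac{3N}8\cdot\frac{N\Delta}{64}>\frac{N^2\Delta}{14^2}.\qquad\Box
$$

### 4.2 Directed networks

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every network, $\gamma_{\rm glob}\le2gN(N+1)$ and $\gamma_{\rm loc}\le2gN\,(N+1)!$.*

*(b) Let $N\ge3$ and let the plant be scalar. If the family contains every rooted graph in which node 0 has no incoming links, then $\gamma_{\rm loc}\ge g\,(N-2)!/N$.*

*Consequently, for $N\ge3$, the supremum of $\mathcal P$ lies between $(N-2)!/(2N^2(N+1))$ and $2N\,(N+1)!$.*

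*Proof.* (a) We apply Theorem 1 and Lemma 3(a), with $\ell\le(N+1)^2$. Global weights can follow a spanning tree, which gives $T=N$.

For the local bound, let each node weight its neighbours equally. A node at distance $t$ from node 0 listens to no node at distance less than $t-1$, so it has at most $N-t+1$ neighbours. The walk therefore retraces a given shortest path with probability at least $1/N!$. It reaches node 0 within $N$ steps with at least this probability from any node, so we can take $T=N\cdot N!$.

(b) Let local gains achieve $\gamma$. We first show that the gains of a node $i\ge1$ are positive for every neighbourhood $S$ with $0\notin S$.

For $S=\{j\}$, apply Lemma 2 to the graph in which all nodes except 0 and $i$ listen only to node 0. For general $S$ and $j\in S$, let the nodes of $S\setminus\{j\}$ listen only to $i$. Let the remaining nodes, other than 0 and $i$, listen only to node 0. Lemma 2 and the first case give $K_{ij}>0$.

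Now place the nodes at positions $u_1,\dots,u_N$. Let $u_1$ listen only to node 0, and for $t\ge2$ let $u_t$ listen to $u_{t-1}$ and to $u_{t+1},\dots,u_N$. Take the test pair with $w_{ij}=-1/g$ on all links entering $u_2,\dots,u_N$, and with no other noise. Then $\|w\|\le N/g$.

Put $p_{ij}=K_{ij}/\sum_lK_{il}$. At $u_2,\dots,u_N$, equation (5) reads
$$
e_i=1+\sum_jp_{ij}e_j .
$$
Thus $e_i-e_{u_1}$ is the mean time for the walk with probabilities $p_{ij}$ to reach $u_1$ from $i$. This walk can descend by only one position at a time. Hence $T_t=e_{u_t}-e_{u_{t-1}}$ is the mean time from $u_t$ to $u_{t-1}$. In particular, $T_t>0$ and $T_N=1$.

For $2\le t<N$, the equation at $u_t$ gives
$$
T_t\ge T_{t+1}\sum_{l>t}\frac{K_{u_tu_l}}{K_{u_tu_{t-1}}}.
$$
Exchanging the nodes at $u_l$ and $u_{t-1}$ inverts the $l$th ratio, so its logarithm has mean zero over all placements. By the arithmetic–geometric mean inequality, the logarithm of the sum has mean at least $\log(N-t)$. Some placement therefore has $T_2\ge(N-2)!$. Since $\|\nabla e\|\ge T_2$, the bound follows from (3). $\Box$

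### 4.3 Plants of arbitrary dimension

With matrix gains, the nodes may use some components of their estimates to signal to each other, and the preceding lower bound arguments do not apply. The next theorem shows that the price is still unbounded in $N$, and still at least exponential in the directed case.

**Theorem 4.** *There are families of graphs, depending only on $N$, with the following properties for every plant and rate matrix satisfying Assumption 1.*

*(a) For $N\ge2$, a family of $N-1$ two-way trees has $\gamma_{\rm glob}\le\sqrt2\,g$ and $\gamma_{\rm loc}\ge g\sqrt{2(N-1)/n}$.*

*(b) For $N\ge18$, a family of directed graphs with in-degrees at most 16 has $\gamma_{\rm glob}\le2gN(N+1)$ and*
$$
\gamma_{\rm loc}\ge g\,2^{m/2}(2N)^{-1/4},\qquad m=\lfloor(N-1)/17\rfloor .
$$

*Proof.* The bounds on $\gamma_{\rm glob}$ have already been established. Let local gains achieve $\gamma$.

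(a) Take the star with centre $N$ and leaves $1,\dots,N-1$. In state $k$, leaf $k$ is also joined to node 0. The centre always uses the same gains $\mathcal K=[K_{N1}\ \cdots\ K_{N,N-1}]$.

The orthogonal projector $\Pi$ onto the row space of $\mathcal K$ has trace at most $n$. Hence one of its $n\times n$ diagonal blocks satisfies $\|\Pi_{kk}\|\le n/(N-1)$. We work in this state $k$.

Put $e_i=\alpha v$ for all $i\notin\{0,k\}$, and allow noise only on the links entering the centre. The equations (4) of the leaves other than $k$ then hold. Those of nodes 0 and $k$ are $2n$ homogeneous equations in the $2n+1$ unknowns $(\alpha,e_0,e_k)$. Choose a nonzero solution.

Let $\zeta=e_N-e_k$, and let $\tilde\zeta$ have $\zeta$ in block $k$ and zeros elsewhere. Since $\mathcal K\Pi=\mathcal K$, the equation of the centre holds with $(w_{Nj})_j=-\Pi\tilde\zeta/g$. This gives a test pair with
$$
\|w\|^2\le\frac{n\|\zeta\|^2}{(N-1)g^2},\qquad\|\nabla e\|^2\ge2\|\zeta\|^2 .
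$$
Here $\zeta\ne0$, for otherwise $a$ would be an eigenvalue of $\mathcal A^k$. Now apply (3).

(b) Take a node $z$, hubs $u_1,\dots,u_m$, and relays $r_{tj}$ with $1\le t\le m$ and $1\le j\le16$. Write $u_0=0$. Node 0 has no incoming links, and any spare nodes listen only to it. Hub $u_t$ always listens to its 16 relays. Given $b\in\{0,1\}^{m\times16}$, relay $r_{tj}$ listens to $u_{t-1}$ if $b_{tj}=1$, and to $z$ otherwise.

There are two kinds of states, all of them rooted.

- In an *open* state, $z$ listens to node 0, and $b$ is arbitrary.
- In a *closed* state, $z$ listens to $u_m$, and $b_{tj}=1_{\{j=\pi_t\}}$ for some $\pi\in\{1,\dots,16\}^m$.

Open states are acyclic and exhibit every local state of the hubs and relays. By Lemma 1, the matrices $aI-A+\sum_jK_{ij}$ of these nodes are invertible.

Put $e_z=v$, and put $e_i=0$ at node 0 and at the spare nodes. Solve (4) successively for the relays and hubs, with no noise on their incoming links. The vectors $\bar e_i=v-e_i$ satisfy the same equations, with $\bar e_0=v$ and $\bar e_z=0$. A relay which listens to $z$ has $\bar e=0$, so
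$$
\bar e_{u_t}=\sum_jb_{tj}M_{tj}\,\bar e_{u_{t-1}} .
$$
By locality, the matrices $M_{tj}$ do not depend on the state. Consequently
$$
e_z-e_{u_m}=F(b):=\sum_\pi F_\pi\prod_{t=1}^mb_{t\pi_t},\qquad F_\pi=M_{m\pi_m}\cdots M_{1\pi_1}v .
$$

In an open state, the noise $-v/g$ on the link entering $z$ completes a test pair. The nodes $z$ and $u_m$ are joined by an undirected path of length at most $N$. Hence (3) gives
$$
\|F(b)\|^2\le N\gamma^2/g^2\quad\text{for every }b. \tag{8}
$$

In the closed state $\pi$, the noise $-F_\pi/g$ on the link entering $z$ completes a test pair. Hub $u_1$ listens to one relay with error $0$ and to another with error $v$, so $\|\nabla e\|^2\ge1/2$. Hence
$$
\|F_\pi\|^2\ge g^2/(2\gamma^2)\quad\text{for every }\pi. \tag{9}
$$

Finally, let $b_{tj}=(1+\sigma_{tj})/2$, with independent uniform signs $\sigma_{tj}$. The coefficient of $\prod_t\sigma_{t\pi_t}$ in $F(b)$ is $2^{-m}F_\pi$. Distinct monomials in the signs are orthonormal, so (8) and (9) yield
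$$
\frac{N\gamma^2}{g^2}\ge4^{-m}\sum_\pi\|F_\pi\|^2\ge4^m\frac{g^2}{2\gamma^2}.\qquad\Box
$$

## 5 Complexity of the local design

The bounds above concern the worst networks. We now show that it is hard to recognize whether a given network admits a good local design, even if all its states are listed explicitly.

**Theorem 5.** *Fix $0<\epsilon<1$, $g=1$ and the plant $\dot x=x+\xi$, $y=x+\xi_0$. Let the input be a list of $M$ rooted graphs with in-degrees at most 3, and let $\lambda_{kl}=1/M$ for $k\ne l$. It is NP-hard to distinguish between*
$$
\gamma_{\rm loc}\le7N^{3/2}\qquad\text{and}\qquad\gamma_{\rm loc}\ge2^{N^{1-\epsilon}}.
$$

*Proof.* Take a 3-SAT formula with $p\ge3$ variables and three distinct variables in each clause. A literal is a pair $(l,\sigma)$, where $1\le l\le p$ and $\sigma\in\{+,-\}$.

For an integer $m$ to be chosen, introduce a node $z$, hubs $u_{lt}$ and relays $r_{lt}^+,r_{lt}^-$, where $1\le t\le m$. Then $N=3pm+1$. Write $u_{l0}=0$. Node 0 has no incoming links, and the states are as follows.

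- *Base state.* The hubs and $z$ listen to node 0. Each relay listens to its own hub.
- *Sign state $\sigma$.* Each hub listens to its two relays. The relays $r_{lt}^\sigma$ and $z$ listen to node 0, and $r_{lt}^{-\sigma}$ listens to $u_{lt}$.
- *Clause states, one per clause.* Each hub listens to its two relays. For each literal $(l,\sigma)$ of the clause, $r_{lt}^\sigma$ listens to $u_{l,t-1}$ for all $t$, and $z$ listens to $u_{lm}$. All other relays listen to $z$.

These graphs are rooted and have at most $2N$ links. Assumption 1 holds.

*Satisfiable formulas.* Fix a satisfying assignment. When a hub listens to its relays, give weight $1-\frac1{2m}$ to the relay of the true literal and weight $\frac1{2m}$ to the other. In all other cases use equal weights summing to 1. These weights are local.

In the base and sign states, the mean time to reach node 0 is at most $4m+1$. In a clause state, the walk reaches $z$ or 0 within $2m$ steps. An excursion from $z$ lasts at most $2m+1$ steps and ends at 0 with probability at least $\frac13(1-\frac1{2m})^m\ge\frac16$. So $T=20m$ is valid in every state. Since $m\le N/9$, Theorem 1 and Lemma 3(a) give
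$$
\gamma_{\rm loc}\le40m\sqrt{2N}\le7N^{3/2}.
$$

*Unsatisfiable formulas.* Let local gains achieve $\gamma$. Lemma 2, applied in the base state, shows that a relay listening to its own hub uses a positive gain. Applied in the sign states, it then shows that the gains of each hub on its two relays are positive.

Normalize these two gains to numbers $p_{lt}^\pm$ with sum 1, and put $\pi_l^\sigma=\prod_tp_{lt}^\sigma$. Then $\pi_l^+\pi_l^-\le4^{-m}$. For each variable, declare false one literal with $\pi_l^\sigma\le2^{-m}$, and declare its negation true. Some clause has three false literals.

In the state of that clause, put $e_0=0$ and $e_z=1$, and solve (5) for the relays and hubs without noise. For each literal of the clause, $e_z-e_{u_{lm}}=\pi_l^\sigma$. The noises $-\pi_l^\sigma$ on the three links entering $z$ complete a test pair with $\|w\|^2\le3\cdot4^{-m}$. The first hub of each of these variables listens to relays with errors 0 and 1, so $\|\nabla e\|^2\ge1/2$. Hence $\gamma\ge2^m/\sqrt6$.

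Finally, choose $m\ge(8p)^{1/\epsilon}$, polynomial in $p$ and large enough that $7N^{3/2}<2^{N^{1-\epsilon}}$. Then $N^{1-\epsilon}\le4pm^{1-\epsilon}\le m/2$, so $2^m/\sqrt6\ge2^{N^{1-\epsilon}}$. The construction takes polynomial time. $\Box$

Applying the theorem with $\epsilon/2$ shows that it is NP-hard to approximate $\gamma_{\rm loc}$ within a factor $2^{N^{1-\epsilon}}$.

## 6 Example

Consider a scalar plant and a two-way ring on the nodes $0,1,\dots,N$, with $N\ge3$. At any time, one of the two edges at node 0 is out of service. State 1 is the path $0,1,\dots,N$, and state 2 is the path $0,N,\dots,1$. Nodes $2,\dots,N-1$ cannot distinguish the states. We show that, under Assumption 1,
$$
\gamma_{\rm glob}=\sqrt2\,g,\qquad\gamma_{\rm loc}=\frac g{\sin\theta},\qquad\theta=\frac\pi{4(N-1)}. \tag{10}
$$
Thus two states already produce a price asymptotic to $2\sqrt2N/\pi$.

Both graphs are trees, so $\gamma_{\rm glob}\le\sqrt2g$. For the converse, work in state 1. Lemma 1 implies $K_{N,N-1}\ne0$, so the single noise $w_{N,N-1}=-1/g$ forces $e_N-e_{N-1}=1$. Hence $\gamma_{\rm glob}\ge\sqrt2g$.

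For the path $1,\dots,N$ rooted at node 1, the eigenvalue in Lemma 3(b) is $\mu=1-\cos2\theta$. Its positive eigenvector has entries $\sin2(t-1)\theta$, $2\le t\le N$. Equal weights therefore give $h=1/\sin\theta\ge\sqrt2$. Apply Lemma 3(d) with $U_1=\{1\}$ and $U_2=\{2,\dots,N\}$ in state 1, and symmetrically in state 2. The resulting weights are local, so $\gamma_{\rm loc}\le g/\sin\theta$.

For the converse, let local gains achieve $\gamma$. By Remark 1 we may take them nonzero. Choose nonzero $q_2,\dots,q_N$ with
$$
q_{t+1}/q_t=K_{t,t+1}/K_{t,t-1},\qquad 2\le t\le N-1,
$$
and let $Q=\operatorname{diag}[q_2,\dots,q_N]$. Let $W$ be the upper triangular matrix with entries $\frac12$ on the diagonal and 1 above it.

In state 1, rescaling and summing (5) over nodes $t,\dots,N$ gives
$$
q_t(e_t-e_{t-1})=-g\sum_{l\ge t}q_lw_{l,l-1}-g\sum_{l>t}q_lw_{l-1,l},\qquad 2\le t\le N .
$$
So the map from the noises to these differences is $-g\,[\,Y+\tfrac12I\ \ \ Y-\tfrac12I\,]$, where $Y=Q^{-1}WQ$. Its squared norm is $g^2(2\|Y\|^2+\frac12)$. State 2 gives the same expression with $W'$ in place of $W$. Each difference occurs twice in $\nabla e$, and therefore
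$$
\gamma^2\ge g^2\Big(1+4\max\big\{\|Q^{-1}WQ\|,\ \|QWQ^{-1}\|\big\}^2\Big). \tag{11}
$$

The signs of the $q_t$ do not affect these norms, so take $q_t>0$. Entrywise, $0\le W\le\frac12(Q^{-1}WQ+QWQ^{-1})$. Hence the maximum in (11) is at least $\|W\|$. The same computation with $Q=I$ identifies $1+4\|W\|^2$ as the squared zero-frequency gain for equal weights on the path $1,\dots,N$. By Lemma 3(b), it equals $1/\sin^2\theta$. This proves (10).

The example also explains why the design of [1] makes the global gains non-fragile before replacing them by conditional expectations; see also [4, Remark 16]. Let node $t$ follow its parent with gain $\kappa\rho^t$ in state 1, and with gain $\kappa\rho^{N+1-t}$ in state 2. For large $\rho$, and then large $\kappa$, these global gains are nearly optimal. If the two states are equally likely, their conditional expectations have $q_{t+1}/q_t=\rho^{N+1-2t}$. For even $N$, one entry of $Q^{-1}WQ$ is then $\rho^{(N/2-1)^2}$. By (11), the averaged gains achieve no level below $2g\rho^{(N/2-1)^2}$.

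## 7 Conclusions

For the observers (1) under Assumption 1, knowledge of the global state is not needed for convergence, but it can be decisive for robustness. The optimal global level is always at most quadratic in $N$. Local gains lose a factor of order $N\sqrt\Delta$ on the worst two-way networks, and a factor $N!$, up to polynomial terms, on the worst directed ones. These losses belong to the information structure, so no refinement of the design inequalities can remove them.

The lower bounds do not cover faster switching, filters of higher order, or gains which depend on the history of the local state. We also do not know whether the orders $N\sqrt\Delta$ and $N!$ are attained for every plant of dimension $n\ge2$.

## Appendix: Proof of Theorem 1

*Lower bounds.* In any state, take $e_0=0$, $e_i=v$ for $i\ge1$, and $w=-\nabla e/g$. This is a test pair with $\nabla e\ne0$, so $\gamma_{\rm glob}\ge g$. Local gains are a special case of global gains, so $\gamma_{\rm glob}\le\gamma_{\rm loc}$.

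*Upper bounds.* Fix weights $c^k$ and a number $\gamma>g\max_kh(\mathbf G^k,c^k)$. Choose a constant $L$ such that $A-LC$ is Hurwitz, and set
$$
K_{0j}^k=0,\qquad K_{ij}^k=\kappa c_{ij}^kI\quad(i\ge1).
$$
These gains are local if the weights are local. We show that they achieve $\gamma$ for large $\kappa$.

The error $e_0$ obeys a stable time-invariant equation. Hence $r=L(Ce_0+D\xi+\bar D\xi_0)$ satisfies
$$
\|r\|_2^2\le\beta_1\big(\|x_0\|^2+\|\xi\|_2^2+\|\xi_0\|_2^2\big),
$$
with $\beta_1$ independent of $\kappa$. The differences $\delta_i=e_i-e_0$ start at zero, satisfy $\nabla\delta=\nabla e$, and obey
$$
\dot\delta=(I\otimes A)\delta+\mathbf 1\otimes r+\kappa\big(\mathcal F^\eta\delta+g\,\mathcal H^\eta w\big).
$$
Here $\mathcal F^k$ and $\mathcal H^k$ are the state and input matrices of (6), tensored with $I_n$.

Each $\mathcal F^k$ is Hurwitz, and the system $(\mathcal F^k,g\mathcal H^k,\nabla)$ has $H_\infty$ norm less than $\gamma$. By the strict bounded real lemma [16], there are $X^k>0$ and $\varepsilon>0$ such that, for all $k$, $\delta$ and $w$,
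$$
2\delta'X^k(\mathcal F^k\delta+g\mathcal H^kw)+\|\nabla\delta\|^2-\gamma^2\|w\|^2\le-\varepsilon\|\delta\|^2 .
$$
Let $V(\delta,k)=\kappa^{-1}\delta'X^k\delta$, and let $\mathfrak L$ denote the infinitesimal generator. The terms of $\mathfrak LV$ which contain $A$, $r$ or $\Lambda$ carry the factor $1/\kappa$. So, with $\beta_2$ independent of $\kappa$,
$$
\mathfrak LV+\|\nabla\delta\|^2-\gamma^2\|w\|^2\le-\varepsilon\|\delta\|^2+\frac{\beta_2}\kappa\big(\|\delta\|^2+\|r\|^2\big).
$$
Choose $\kappa$ so that $\beta_2/\kappa\le\varepsilon/2$ and $\beta_1\beta_2/\kappa\le\gamma^2$. Dynkin's formula gives condition (ii) with $P=I$. Without disturbances, $r$ decays exponentially for any initial errors. The same inequality then shows that $\mathsf EV$ decays exponentially, which gives (i).

*Equality.* Let the plant be scalar, let node 0 have no incoming links, and let the gains achieve $\gamma$. Put $c_{ij}^k=K_{ij}^k$. The matrix $\mathcal A^k$ is block triangular, and its block for nodes $1,\dots,N$ is $aI+\mathcal F^k$. By Lemma 1, $\mathcal F^k$ is Hurwitz.

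The noise $w$ does not affect $e_0$. Hence the transfer matrix from $w$ to $\nabla e$ at $a+s$ is $g$ times that of (6) at $s$. Lemma 1 gives $g\,h(\mathbf G^k,c^k)\le\gamma$ for every $k$. The weights are local whenever the gains are local, so both equalities follow. $\Box$
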